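# Total curvature of the optimal value function in convex quadratic optimization: Tight bounds under simultaneous perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much the optimal value function of a Convex Quadratic Optimization problem can bend when one parameter perturbs both the right-hand side and the linear term of the objective. This function may switch between convexity and concavity exponentially often. On a compact interval where it is finite, we compare the total variation of its derivative with the change $D$ of the primal and dual marginal values between the two endpoints. With $n$ variables the total variation is at most $(5n+14)D$, whatever the data. With $m$ independent equality constraints, $2\le m\le n-2$, and a Hessian of rank at most $r$, the worst ratio is $\log\sum_{k=m}^{m+r}\binom nk$ up to absolute constant factors. The upper bound follows from a crossing inequality whose best constant is 3. We also characterize the uniform limits of optimal value functions under a bound on the marginal values' relative change, and we bound the expected number of local minimizers after a random linear tilt.

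*Key words:* Programming, quadratic, parametric: simultaneous perturbation, total variation. Programming, linear, parametric: difference of convex functions.

## 1. Introduction

This paper deals with the global shape of the optimal value function $\phi(\lambda)$ of a Convex Quadratic Optimization (CQO) problem. If $\lambda$ perturbs only the right-hand side (RHS), then $\phi$ is convex. If it perturbs only the linear term of the objective, then $\phi$ is concave; see Berkelaar, Roos and Terlaky (1997). Already in Linear Optimization (LO) there may be exponentially many invariancy intervals (Murty 1980). Nevertheless, in both cases the derivative is monotone, so two optimal solutions, one at each end of an interval, bound all the bending in between.

Simultaneous perturbation destroys this monotonicity. Greenberg (2000) and Yildirim (2004) showed that $\phi$ is quadratic on an invariancy interval. Ghaffari Hadigheh, Romanko and Terlaky (2007) described $\phi$ on its whole domain and gave a criterion for convexity or concavity on each invariancy interval. In their example both occur. Their criterion treats one interval at a time, which suggests a global question: *do the solutions at two parameter values still limit how much $\phi$ bends back and forth between them?*

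They do. Let $\mathcal K$ be the total variation of $\phi'$ on a compact interval where $\phi$ is finite. Let $\triangle b,\triangle c$ be the perturbation vectors, and let $D$ be the sum of the absolute changes of $\triangle b^Ty$ and $\triangle c^Tx$ between optimal solutions at the endpoints. One-sided perturbation gives $\mathcal K\le D$. For simultaneous perturbation with $N$ invariancy intervals we prove
$$\mathcal K\le(14+6\ln N)\,D .$$
In particular, the ratio is at most linear in the number $n$ of variables. No condition number, bit size or nondegeneracy assumption enters. For $m$ independent equality constraints with $2\le m\le n-2$, we determine the worst ratio up to absolute constant factors, for every bound on the rank of the Hessian. For LO it is of order $\log\binom nm$.

The closest earlier results are qualitative or hold on average. Nouiehed, Pang and Razaviyayn (2019) proved that the optimal value is a difference of convex functions of the cost and RHS vectors. Along a line, $\mathcal K$ is the least total slope increase of two such convex functions, so our result tells how large they must be. With two independent parameters the optimal value is convex–concave, and its gradient has locally bounded variation by the theory of monotone maps (Alberti and Ambrosio 1999). This controls an average over parallel lines, but not a prescribed line. Kurka and Pokorný (2017) study the related question of diagonals of separately convex functions.

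Some tools are borrowed. Theorem 2 is the diagonal form of the interpolation conditions for convex–concave functions; see Krivchenko, Gasnikov and Kovalev (2024). The lower bound uses folding, as in Ben-Tal and Nemirovski (2001) and Kaibel and Pashkovich (2011), and the reformulation of Dantzig and Wolfe (1960). Its alternating sums are modelled on counterexamples to $L^1$ estimates, such as those of Conti, Faraco and Maggi (2005).

Section 2 fixes the notation. Section 3 presents the inequality that replaces convexity and identifies the functions it allows. Section 4 contains the upper bounds and an algorithm, and Section 5 the lower bound. An example and concluding remarks follow.

## 2. Preliminaries

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $Q$ be symmetric positive semidefinite of rank at most $r$. We say that the problem
$$V(\lambda,\mu)=\min\{(c+\mu\triangle c)^Tx+\tfrac12x^TQx:\ Ax=b+\lambda\triangle b,\ x\ge0\}$$
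has *type* $(n,m,r)$. Simultaneous perturbation is the case $\mu=\lambda$, and $\phi(\lambda)=V(\lambda,\lambda)$. Whenever $\phi(\lambda)$ is finite, there is a primal-dual optimal solution, that is, a solution of
$$Ax=b+\lambda\triangle b,\quad A^Ty+s-Qx=c+\lambda\triangle c,\quad x,s\ge0,\quad x^Ts=0. \tag{1}$$

Fix an interval $I=[\alpha,\beta]$ on which $\phi$ is finite. A *selection* is an arbitrary choice of a solution of (1) for each $\lambda\in I$. It defines the *marginal values* and their sum and difference,
$$u=\triangle b^Ty,\qquad v=\triangle c^Tx,\qquad g=u+v,\qquad\psi=u-v .$$
We put $\Psi=\psi(\beta)-\psi(\alpha)$ and
$$D=|u(\beta)-u(\alpha)|+|v(\beta)-v(\alpha)|=\max\{|g(\beta)-g(\alpha)|,\,|\Psi|\}.$$
A dual solution remains feasible when only the RHS changes, and a primal solution remains feasible when only the cost changes. Hence, for all $t$,
$$V(t,\lambda)\ge\phi(\lambda)+u(\lambda)(t-\lambda),\qquad V(\lambda,t)\le\phi(\lambda)+v(\lambda)(t-\lambda). \tag{2}$$

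A *piece* is a closed subinterval of $I$, of positive length, on which (1) has a solution depending affinely on $\lambda$. On a piece $\phi$ is quadratic. Invariancy intervals, closed and cut to $I$, are pieces.

**Lemma 1** *The interval $I$ can be divided into at most $N(n,m,r)=\sum_{k=m}^{m+r}\binom nk\le2^n$ pieces.*

**Proof:** For $S\subseteq\{1,\dots,n\}$, let $J_S$ be the set of $\lambda$ for which (1) has a solution with $x_i=0$ off $S$ and $s_i=0$ on $S$. It is the projection of a polyhedron, hence a closed interval. Affine interpolation between two such solutions gives another one. It therefore suffices to cover $I$ by sets $J_S$ with $m\le|S|\le m+r$.

Take a solution $(x^*,y^*,s^*)$ at $\lambda$. The vectors $y$ that complete $x^*$ to a solution form a face of $\{y:A^Ty\le c+\lambda\triangle c+Qx^*\}$. At a vertex of this face, the slack $s$ has at least $m$ zeros. Next choose a vertex $x$ of $\{x\ge0:Ax=Ax^*,\ Qx=Qx^*,\ s^Tx=0\}$. It has at most $m+r$ positive entries. A suitable $S$ lies between the support of $x$ and the zero set of $s$. ∎

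The *total curvature* $\mathcal K(f;I)$ of a function $f$ is the supremum of $\sum_j|\sigma_{j+1}-\sigma_j|$ over partitions of $I$, where the $\sigma_j$ are the slopes of consecutive chords. It is lower semicontinuous under pointwise convergence. For a continuous piecewise quadratic $f$, it is the total variation of $f'$ inside $I$: the integral of $|f''|$ plus the absolute jumps of $f'$.

Finally, $\kappa(n,m,r)$ denotes the least constant such that $\mathcal K(\phi;I)\le\kappa D$ for all problems of type $(n,m,r)$, all intervals $I$ and all selections.

## 3. The Trapezoid Inequality

For functions $f,g$ and points $t<t'$, let
$$E(t,t')=2\,\frac{f(t')-f(t)}{t'-t}-g(t)-g(t').$$
When $g=f'$, this is a scaled error of the trapezoid rule. We call $(f,g,\psi)$ *admissible* on a set if
$$|E(t,t')|\le\psi(t')-\psi(t) \tag{3}$$
for all $t<t'$ in that set. In particular, $\psi$ is then nondecreasing.

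**Theorem 2**

*(i) For every problem and selection, $(\phi,g,\psi)$ is admissible on $I$.*

*(ii) Every triple admissible on a set $t_1<\dots<t_k$, $k\ge2$, is the restriction of the triple $(\phi,g,\psi)$ of an LO problem with two equality constraints on $[t_1,t_k]$.*

**Proof:** (i) Bounding $V(t,t')$ and $V(t',t)$ from both sides by (2) gives
$$u(t)+v(t')\le\frac{\phi(t')-\phi(t)}{t'-t}\le u(t')+v(t). \tag{4}$$
This is equivalent to (3).

(ii) Denote the data by $f_i,g_i,\psi_i$, and put $u_i=(g_i+\psi_i)/2$ and $v_i=(g_i-\psi_i)/2$. Consider
$$\min\Big\{\sum_i\big(f_i+(\lambda-t_i)v_i\big)x_i:\ \sum_ix_i=1,\ \sum_it_ix_i=\lambda,\ x\ge0\Big\}.$$
At $\lambda=t_j$, take the $j$th unit vector for $x$, and take $y=(f_j-t_ju_j,\,u_j)$. The slacks $s_i=f_i-f_j+(t_j-t_i)(v_i+u_j)$ are nonnegative by (4), and $s_j=0$. This solution has value $f_j$ and marginal values $u_j,v_j$. ∎

For any $f,g$, points $t_0<t_1<t_2$ and $\theta=(t_1-t_0)/(t_2-t_0)$, direct expansion gives
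$$g(t_1)-(1-\theta)g(t_0)-\theta g(t_2)=E(t_0,t_2)-\theta E(t_0,t_1)-(1-\theta)E(t_1,t_2). \tag{5}$$
Thus every admissible triple satisfies
$$|g(t_1)-(1-\theta)g(t_0)-\theta g(t_2)|\le2\big(\psi(t_2)-\psi(t_0)\big). \tag{6}$$

**Corollary 3** *In the interior of a piece, $g=\phi'$ for every selection.*

**Proof:** Let $\bar g,\bar\psi$ belong to the affine solution on the piece. Apply (3) to an arbitrary solution at $\lambda$ and the affine solution at $\lambda\pm\varepsilon$, and let $\varepsilon\to0$. We get first $\psi(\lambda)=\bar\psi(\lambda)$, and then $g(\lambda)+\bar g(\lambda)=2\phi'(\lambda)$. The special case $g=\bar g$ shows that $\bar g=\phi'$, and the claim follows. ∎

The function $\psi$ can be eliminated from (3). For a Lipschitz function $f$ on $I$, take $g=f'$ and define
$$\mathcal E(f)=\sup\sum_j|E(t_{j-1},t_j)|,$$
over all finite increasing sequences of interior points at which $f$ is differentiable.

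**Theorem 4** *Let $C\ge0$. A function $f$ on $I$ is a uniform limit of optimal value functions, of arbitrary types and with selections satisfying $\Psi\le C$, if and only if $f$ is Lipschitz and $\mathcal E(f)\le C$. LO problems with two equality constraints suffice.*

**Proof:** Let $\phi_k\to f$, and shift each $\psi_k$ so that its values lie in $[0,C]$. At any three points, (3) bounds the three pairwise sums of $g_k$ uniformly in $k$. Hence $g_k(t)$ is bounded for each $t$. By Tychonoff's theorem, $(g_k,\psi_k)$ has a cluster point $(g,\psi)$ in the pointwise topology, and $(f,g,\psi)$ is admissible. By (6), $g$ is bounded, so $f$ is Lipschitz by (3).

Suppose that $f'(t)$ exists, and apply (3) to the three pairs among $t+h$, $t+2h$, $t+3h$. As $h\downarrow0$, the chord slopes tend to $f'(t)$ and the increments of the monotone function $\psi$ tend to zero. Therefore $g(t+h)\to f'(t)$. Taking right limits in (3) and summing gives $\mathcal E(f)\le C$.

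Conversely, choose points of differentiability $t_1<\dots<t_k$ that divide $I$ finely. Let $\psi_j$ be the largest sum of $|E|$ along an increasing chain of these points ending at $t_j$. Then $(f,f',\psi)$ is admissible on these points, and $\psi_k-\psi_1\le C$. Theorem 2 gives an interpolating function $\phi$. By (6) and Corollary 3, its Lipschitz constant exceeds that of $f$ by at most $2C$. Stretch $[t_1,t_k]$ affinely onto $I$. This multiplies $\triangle b,\triangle c$, and hence $\Psi$, by a factor less than one. As the mesh tends to zero, the resulting functions converge uniformly to $f$. ∎

## 4. Curvature of the Optimal Value Function

### 4.1. Crossings of the Derivative

The next theorem limits the oscillation of $g$ independently of the size of the problem.

**Theorem 5** *Let $t_0<\dots<t_k$ be points of $I$ such that the increments $d_j=g(t_j)-g(t_{j-1})$ are nonzero and alternate in sign. Then*
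$$\sum_{j=1}^{k-1}\min\{|d_j|,|d_{j+1}|\}\le3\Psi. \tag{7}$$
*In particular, $\phi'$ crosses a horizontal band of width $h$ at most $1+3\Psi/h$ times. The constant 3 cannot be lowered in either statement, even for LO problems with two equality constraints.*

**Proof:** Let $\epsilon_j$ be the sign of $d_j$. Put $\theta_j=(t_j-t_{j-1})/(t_{j+1}-t_{j-1})$ for $0<j<k$, and $\theta_0=1$, $\theta_k=0$. Apply (5) to $t_{j-1},t_j,t_{j+1}$ and multiply by $\epsilon_j$. The left side becomes $(1-\theta_j)|d_j|+\theta_j|d_{j+1}|$. Summing over $j$ bounds the left side of (7) by
$$\sum_{j=1}^{k-1}\epsilon_jE(t_{j-1},t_{j+1})-\sum_{j=1}^k\epsilon_j(\theta_j+\theta_{j-1}-1)E(t_{j-1},t_j).$$
By (3), the first sum is at most $2\Psi$. The second is at most $\Psi$ in absolute value, since $|\theta_j+\theta_{j-1}-1|\le1$. This proves (7), and $k$ crossings of a band give $(k-1)h\le3\Psi$.

For sharpness, take $R>1$, $\omega>(R+1)/(R-1)$ and the data
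$$t_j=R^j,\qquad f_j=\tfrac12(-R)^j,\qquad g_j=\tfrac32(-1)^j,\qquad\psi_j=j\omega\qquad(0\le j\le k).$$
If $j-i>0$ is even, then $|E(t_i,t_j)|=2$. If it is odd, then $|E(t_i,t_j)|\le(R+1)/(R-1)$. So (3) holds strictly.

Replace each $t_j$ by two points $t_j\pm\eta$, with values $f_j\pm\eta g_j$ and the same $g_j,\psi_j$. For small $\eta$ the data remain admissible, and Theorem 2 realizes them. By (6), $g$ is constant between the two copies of $t_j$, so $\phi'(t_j)=g_j$. There are $k$ crossings of a band of width 3, while $\Psi=k\omega$. Let $k\to\infty$, $R\to\infty$ and $\omega\to1$. ∎

### 4.2. Total Curvature

**Theorem 6** *If $I$ is divided into $N$ pieces, then the total variation of $g$ satisfies*
$$\mathcal K(\phi;I)\le\operatorname{Var}g\le|g(\beta)-g(\alpha)|+6(1+\ln3N)\Psi\le(14+6\ln N)D.$$
*In particular, $\operatorname{Var}g\le(5n+14)D$.*

**Proof:** We claim that every partition $\alpha=t_0<\dots<t_k=\beta$ satisfies
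$$\sum_{j=1}^k|d_j|\le|g(\beta)-g(\alpha)|+6\Psi\sum_{i=1}^{k-1}\frac1i .$$
This is clear for $k=1$. Let $k\ge2$. If $d_jd_{j+1}\ge0$ for some $j$, deleting $t_j$ does not change the left side. Otherwise (7) provides a $j$ with $\min\{|d_j|,|d_{j+1}|\}\le3\Psi/(k-1)$. Deleting $t_j$ lowers the left side by exactly twice this minimum. The claim follows by induction.

By Corollary 3, $g$ equals $\phi'$ and is affine in the interior of each piece. Hence $\mathcal K\le\operatorname{Var}g$. Moreover, $\operatorname{Var}g$ is approached by partitions consisting of the ends of the pieces and two interior points in each piece. These have $k=3N$, which gives the displayed bounds. The last assertion follows from Lemma 1. ∎

Since $\psi$ is monotone, each marginal value $u,v$ has total variation at most $(\operatorname{Var}g+\Psi)/2$.

**Remark 7** In some models $D$ is bounded in advance. Consider a matrix game with payoffs $G_{ij}+\lambda(p_i+q_j)$, where $p_i,q_j\in[0,1]$. In its usual LO formulation, $u$ and $v$ are the expectations of $p$ and $q$ under optimal strategies, so $D\le2$. Thus the value of the game has total curvature on $\mathbb R$ at most linear in the number of pure strategies, for every matrix $G$.

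### 4.3. Computational Algorithm

Minimizing $\phi$ is NP-hard already for $Q=0$. Indeed, it includes the minimization of a product $x_1x_2$ over a polyhedron (Matsui 1996): impose $x_1=\lambda$ and minimize $\lambda x_2$. The following procedure locates all local minimizers of the tilted function $\phi(\lambda)-\tau\lambda$. It uses a selection that does not depend on $\tau$.

> **Algorithm: Local Minimizers by Bisection**
>
> **Input:** $I$, $\tau$ and a depth $L$.
>
> Solve (1) at $\alpha$ and $\beta$, and start with the list $\{I\}$.
>
> **repeat** $L$ times, for each interval $[t,t']$ in the list:
> - let $W$ be the interval between $g(t)$ and $g(t')$, extended at both ends by $2(\psi(t')-\psi(t))$;
> - **if** $\tau\notin W$, discard $[t,t']$;
> - **else** solve (1) at the midpoint and replace $[t,t']$ by its two halves.
>
> **Output:** the remaining intervals and the points at which (1) was solved.

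**Corollary 8** *Let $\tau$ be random with density at most $\rho$.*

*(i) The expected number of local minimizers of $\phi(\lambda)-\tau\lambda$ in $(\alpha,\beta)$ is at most $\rho(5n+14)D$.*

*(ii) Each of them is an output point or lies in an output interval, of length $2^{-L}(\beta-\alpha)$. The expected number of CQO problems solved is at most $2+\rho(5n+18)DL$.*

**Proof:** (i) Almost surely, $\tau$ is not the slope of a linear piece. The interior of a piece then contains at most one local minimizer, and only if $\tau$ lies in the range of $\phi'$ there. A common end of two pieces is a local minimizer only if $\tau$ lies between the one-sided derivatives. The probabilities of these events sum to at most $\rho\mathcal K$.

(ii) By (6), $g$ takes its values in $W$ on $[t,t']$. So the tilted function is strictly monotone on every discarded interval. Over all dyadic subintervals of a given depth, the lengths of the sets $W$ sum to at most $\operatorname{Var}g+4\Psi\le(5n+18)D$. Each subinterval is split with probability at most $\rho|W|$. ∎

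## 5. Lower Bounds from Linear Optimization

We construct problems in which $\phi$ gains a fixed amount of curvature from each generation of gaps of the Cantor set, while $D$ stays bounded.

On $[0,1]$ let $T(t)=\max\{1-3t,\,0,\,3t-2\}$. Let $T'(t)$ equal $-3,0,3$ on $[0,\frac13)$, $[\frac13,\frac23]$, $(\frac23,1]$, respectively. It is a subgradient of the convex function $T$. Put $(\gamma_k,a_k,\bar a_k)=(1,4,4)$ for even $k$ and $(-1,5,3)$ for odd $k$. Starting from $f_0=0$ and $X_0=Y_0=2$, define
$$\begin{aligned}
f_{k+1}(t)&=\tfrac16f_k(T(t))+\gamma_kt^2+\tfrac12(a_k-\bar a_k)t,\\
X_{k+1}(t)&=\tfrac16T'(t)X_k(T(t))+\gamma_kt+\tfrac12a_k,\\
Y_{k+1}(t)&=\tfrac16T'(t)Y_k(T(t))-\gamma_kt+\tfrac12\bar a_k .
\end{aligned}$$

**Lemma 9** *On $[0,1]$ we have $0\le X_k(t)-2t\le a_k-2$ and $0\le Y_k(t)-2t\le\bar a_k-2$. In particular, $X_k,Y_k\ge0$.*

**Proof:** The case $k=0$ is clear. Let $(Z,a,\gamma)$ stand for $(X_k,a_k,\gamma_k)$ or $(Y_k,\bar a_k,-\gamma_k)$, and let $Z^+$ be the next function. We must show $0\le Z^+(t)-2t\le U$, where $U=a+\gamma-2$. The pair $(a,\gamma)$ is one of $(4,\pm1)$, $(5,-1)$, $(3,1)$, so $\delta=\frac a2+\frac23(\gamma-2)\ge0$.

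Put $\zeta=Z(T(t))-2T(t)\in[0,a-2]$. On the left, middle and right thirds, $Z^+(t)-2t$ equals
$$\tfrac12(a-2-\zeta)+(1+\gamma)t,\qquad\tfrac a2+(\gamma-2)t,\qquad\tfrac12(a-4+\zeta)+(1+\gamma)t .$$
These quantities lie in $[0,U-\delta]$, $[\delta,U-\delta]$ and $[\delta,U]$, respectively. ∎

Next we define polytopes $P_k\subset\mathbb R^3$. Let $P_0=\{(t,-2,2t):0\le t\le1\}$. A point $(t,\xi,w)$ belongs to $P_{k+1}$ if there are $(t',\xi',w')\in P_k$ and $z_1,z_2\ge0$ with
$$\begin{gathered}
0\le t\le1,\qquad T(t)\le t',\qquad z_1+z_2\le-\xi',\\
\xi=\tfrac12(z_1-z_2)+\gamma_kt-\tfrac12\bar a_k,\qquad w=\tfrac16(w'-z_1+2z_2)+\tfrac12a_kt .
\end{gathered}\tag{8}$$
By induction, $P_k$ lies in the box $B=[0,1]\times[-6,6]^2$. Set
$$V_k(\lambda,\mu)=\min\{w+\mu\xi:(\lambda,\xi,w)\in P_k\},\qquad I_0=[\tfrac19,\tfrac89].$$

**Lemma 10** *We have $|V_k|\le12$ on $[0,1]^2$, $V_k(\lambda,\lambda)=f_k(\lambda)$ on $[0,1]$, and $\mathcal K(f_k;I_0)\ge k/9$.*

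**Proof:** We show by induction that, for every $\lambda\in[0,1]$:

(a) $w+\lambda\xi\ge f_k(\lambda)+X_k(\lambda)(t-\lambda)$ on $P_k$;

(b) equality holds at a point of $P_k$ with $t=\lambda$ and $\xi=-Y_k(\lambda)$.

Both statements hold for $k=0$. From (8),
$$\begin{aligned}
w+\lambda\xi&=\tfrac16\big(w'-z_1(1-3\lambda)-z_2(3\lambda-2)\big)+(\gamma_k\lambda+\tfrac12a_k)t-\tfrac12\bar a_k\lambda\\
&\ge\tfrac16\big(w'+T(\lambda)\xi'\big)+(\gamma_k\lambda+\tfrac12a_k)t-\tfrac12\bar a_k\lambda .
\end{aligned}$$
Apply (a) for $P_k$ at $T(\lambda)$, and use $X_k\ge0$ together with $t'-T(\lambda)\ge T'(\lambda)(t-\lambda)$. This gives (a) for $P_{k+1}$.

For (b), take $t=\lambda$ and the point of $P_k$ supplied by (b) at $T(\lambda)$. With $Y=Y_k(T(\lambda))\ge0$, choose $(z_1,z_2)=(Y,0)$, $(0,0)$ or $(0,Y)$ according as $T'(\lambda)=-3$, $0$ or $3$. Then $\xi=-Y_{k+1}(\lambda)$, and all the estimates above are equalities. Statements (a) and (b), with $P_k\subset B$, prove the first two assertions.

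The Cantor set has $2^j$ gaps of generation $j\ge0$, each of length $3^{-j-1}$. The map $T$ sends a gap of generation $j\ge1$ onto one of generation $j-1$. Away from transition points, $f_{k+1}''=\frac32f_k''\circ T+2\gamma_k$ on the outer thirds, and $f_{k+1}''=2\gamma_k$ on the middle third. So on a gap of generation $j<k$,
$$f_k''=2\gamma_{k-1}\sum_{i=0}^j\left(-\tfrac32\right)^i,\qquad|f_k''|=\tfrac45\left|1-\left(-\tfrac32\right)^{j+1}\right|\ge\tfrac49\left(\tfrac32\right)^{j+1}. \tag{9}$$
At least half of these gaps lie in $I_0$, and their total length is at least $\frac14(\frac23)^{j+1}$. Each of the $k$ generations therefore contributes at least $1/9$. ∎

**Lemma 11** *There is an absolute integer constant $C_0\ge1$ with the following property. If $m\ge2$ and the integers $q,\ell\ge1$ satisfy $4q-2\le m+r$ and $q2^{C_0\ell}\le n-m$, then $\kappa(n,m,r)\ge q\ell/9000$.*

**Proof:** Divide the $q\ell$ steps (8) leading to $P_{q\ell}$ into $q$ blocks of $\ell$ steps. The first block describes $P_\ell$. Each later block describes a polytope of pairs (input point, output point), where all points are restricted to $B$. Each of these $q$ polytopes is the projection of a polytope given by $O(\ell)$ inequalities. It therefore has at most $2^{C_0\ell}$ vertices, for an absolute $C_0$.

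Use the weights of convex combinations of these vertices as variables $x\ge0$. There are $q$ convexity equations, $3(q-1)$ equations linking consecutive blocks, and the final equation $t=\lambda$. We obtain an LO problem with value $V_{q\ell}$, with $4q-2$ equations and at most $n-m$ variables.

Replace one convexity equation by the sum of all of them, $\mathbf 1^Tx=q$. Keep this equation, the equation $t=\lambda$, and as many others as possible up to a total of $m$. At most $r$ equations remain. Using $\mathbf 1^Tx=q$, write them in homogeneous form $A_2x=0$. Drop them and add $M\|A_2x\|^2$ to the objective. The feasible sets are compact, so the resulting value functions $V^M$ converge pointwise to $V_{q\ell}$ on $[0,1]^2$ as $M\to\infty$.

Now delete dependent equations. Then add variables fixed to zero by new equations, and variables with zero column and zero cost, until the type is $(n,m,r)$. This padding does not change $V^M$ on $[0,1]^2$.

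Apply (2) with $\lambda\in\{\frac19,\frac89\}$ and $t\in\{0,1\}$. For large $M$, all values of $V^M$ involved are at most 13 in absolute value. Hence $|u|,|v|\le9\cdot26$ at both ends of $I_0$, and $D<1000$. By Lemma 10 and lower semicontinuity, the lower limit of the total curvatures on $I_0$ is at least $q\ell/9$. ∎

We can now state the main result.

**Theorem 12** *There is an absolute constant $C_1>0$ such that, for all $2\le m\le n-2$ and $r\ge0$,*
$$C_1\ln\sum_{k=m}^{m+r}\binom nk\ \le\ \kappa(n,m,r)\ \le\ 14+6\ln\sum_{k=m}^{m+r}\binom nk .$$

**Proof:** The upper bound is Theorem 6 with Lemma 1. Below, all implied constants are absolute. Padding the problem $\min\{\lambda x:x=\lambda,\ x\ge0\}$ on $[1,2]$ shows that $\kappa\ge1$. We may therefore assume $n\ge2^{C_0+1}$.

*Case 1: $m\le n/2$.* Put
$$m'=\min\{m+r,\lfloor n/2\rfloor\},\quad q=\min\Big\{\Big\lfloor\frac{m'+2}4\Big\rfloor,\Big\lfloor\frac n{2^{C_0+1}}\Big\rfloor\Big\},\quad\ell=\Big\lfloor\frac1{C_0}\log_2\frac n{2q}\Big\rfloor .$$
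Then $q,\ell\ge1$, $q=\Omega(m')$ and $2q\le m'$. Lemma 11 applies and gives $\kappa=\Omega(m'\ln(n/m'))$.

If $m'=m+r$, then $N(n,m,r)\le(en/m')^{m'}$. Otherwise $m'\ge n/3$ and $N(n,m,r)\le2^n$. Since $n/m'\ge2$, in both situations $\ln N(n,m,r)=O(m'\ln(n/m'))$.

*Case 2: $m>n/2$.* Here $N(n,m,r)\le(en/(n-m))^{n-m}$. By Case 1, it suffices to prove
$$\kappa(n,n-m,0)\le\max\{3,\ \kappa(n,m,0)\}.$$
Take a problem of type $(n,n-m,0)$. If $\triangle c$ lies in the row space of $A$, then $v$ is affine in $\lambda$, and $g=\psi+2v$ gives $\mathcal K\le3D$.

Otherwise choose $\bar x,\triangle\bar x$ with $A\bar x=b$, $A\triangle\bar x=\triangle b$ and $\triangle c^T\triangle\bar x=0$. Let the rows of $\tilde A$ form a basis of $\ker A$. The problem
$$\min\{(\bar x+\lambda\triangle\bar x)^Ts:\ \tilde As=\tilde A(c+\lambda\triangle c),\ s\ge0\}$$
has type $(n,m,0)$. Its primal-dual optimal solutions are those of the original problem with the roles of $x$ and $s$ exchanged. Its value is $(\bar x+\lambda\triangle\bar x)^T(c+\lambda\triangle c)-\phi(\lambda)$, where the first term is affine. Its marginal values are $\tilde u=\triangle c^T\bar x-v$ and $\tilde v=c^T\triangle\bar x-u$. Thus $\mathcal K$ and $D$ are unchanged. ∎

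**Remark 13** Taking $\ell=1$ and no penalty term realizes $f_k$ by an LO problem with $O(k)$ variables. By (9), consecutive generations have opposite signs of curvature, so $f_k$ switches between convexity and concavity exponentially often. The functions $f_{2k}$ converge uniformly. Their limit has finite $\mathcal E$ on $I_0$ by Theorem 4, but infinite total curvature there by (9). It is therefore not a difference of two finite convex functions on $[0,1]$.

## 6. Illustrative Example

Problem (30) of Ghaffari Hadigheh, Romanko and Terlaky (2007), written without its slack variables, is
$$\begin{aligned}
\min\ &(7\lambda-16)x_1+(6\lambda-20)x_2+2x_1^2+2x_1x_2+\tfrac52x_2^2\\
\text{s.t. }&2x_1+2x_2\le11+\lambda,\quad2x_1+x_2\le8+\lambda,\quad2x_1+5x_2\le20+\lambda,\quad x\ge0 .
\end{aligned}$$
On $I=[-8,10/3]$ its marginal values are as follows.

| Invariancy interval | $u$ | $v$ | $\phi'=u+v$ | $\psi=u-v$ |
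|---|---|---|---|---|
| $(-8,-5)$ | $20+11\lambda$ | $48+6\lambda$ | $-68\to-17$ | $-68\to-53$ |
| $(-5,0)$ | $4.5\lambda$ | $35.5+3.5\lambda$ | $-4.5\to35.5$ | $-40.5\to-35.5$ |
| $(0,40/23)$ | $0$ | $35.5-\frac{221}{16}\lambda$ | $35.5\to\frac{264}{23}$ | $-35.5\to-\frac{264}{23}$ |
| $(40/23,10/3)$ | $0$ | $24-7.2\lambda$ | $\frac{264}{23}\to0$ | $-\frac{264}{23}\to0$ |

The derivative rises and falls, while $\psi$ only rises. With the limiting solutions at the endpoints, $D=\Psi=68$ and $\mathcal K=139$. So the one-sided bound $\mathcal K\le D$ already fails here by a factor greater than two. Since $\phi$ vanishes at both endpoints, (3) holds with equality for this pair.

## 7. Conclusions

Under simultaneous perturbation, the difference $\triangle b^Ty-\triangle c^Tx$ remains monotone and controls the optimal value function through the trapezoid inequality. By Theorem 2, this inequality is the only size-independent restriction on finitely many optimal and marginal values. It limits the total curvature to $D$ times a factor logarithmic in the number of invariancy intervals. This order is attained for all types with $2\le m\le n-2$.

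Two questions remain open. We have determined the best constant for crossings, but not the best constant in front of $\ln N$. It would also be interesting to know whether, with a fixed number of parameters and bounded marginal values, the integral of $|\det\nabla^2\phi|$ is bounded by a polynomial in $n$.

## References

ALBERTI, G., AND L. AMBROSIO. 1999. A geometrical approach to monotone functions in $\mathbb R^n$. *Mathematische Zeitschrift* **230**, 259–316.

BEN-TAL, A., AND A. NEMIROVSKI. 2001. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research* **26**, 193–205.

BERKELAAR, A. B., C. ROOS, AND T. TERLAKY. 1997. The optimal set and optimal partition approach to linear and quadratic programming. Chapter 6 in *Advances in Sensitivity Analysis and Parametric Programming*, T. Gal and H. J. Greenberg, eds., Kluwer, Boston.

CONTI, S., D. FARACO, AND F. MAGGI. 2005. A new approach to counterexamples to $L^1$ estimates: Korn's inequality, geometric rigidity, and regularity for gradients of separately convex functions. *Archive for Rational Mechanics and Analysis* **175**, 287–300.

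DANTZIG, G. B., AND P. WOLFE. 1960. Decomposition principle for linear programs. *Operations Research* **8**, 101–111.

GHAFFARI HADIGHEH, A., O. ROMANKO, AND T. TERLAKY. 2007. Sensitivity analysis in convex quadratic optimization: Simultaneous perturbation of the objective and right-hand-side vectors. *Algorithmic Operations Research* **2**, 94–111.

GREENBERG, H. J. 2000. Simultaneous primal-dual right-hand-side sensitivity analysis from a strictly complementary solution of a linear program. *SIAM Journal on Optimization* **10**, 427–442.

KAIBEL, V., AND K. PASHKOVICH. 2011. Constructing extended formulations from reflection relations. In *Integer Programming and Combinatorial Optimization*, Springer, 287–300.

KRIVCHENKO, V. O., A. V. GASNIKOV, AND D. A. KOVALEV. 2024. Convex-concave interpolation and application of PEP to the bilinear-coupled saddle point problem. *Russian Journal of Nonlinear Dynamics* **20**.

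KURKA, O., AND D. POKORNÝ. 2017. Notes on the trace problem for separately convex functions. *ESAIM: Control, Optimisation and Calculus of Variations* **23**, 1617–1648.

MATSUI, T. 1996. NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization* **9**, 113–119.

MURTY, K. G. 1980. Computational complexity of parametric linear programming. *Mathematical Programming* **19**, 213–219.

NOUIEHED, M., J.-S. PANG, AND M. RAZAVIYAYN. 2019. On the pervasiveness of difference-convexity in optimization and statistics. *Mathematical Programming* **174**, 195–222.

YILDIRIM, E. A. 2004. A unifying optimal partition approach to sensitivity analysis in conic optimization. *Journal of Optimization Theory and Applications* **122**, 405–423.
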